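# Error Control for Majority Voting under a Random Split: A Bregman–Minc Inequality and a Staircase Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a given data set is split at random into $K$ subsets, can the subsets be treated as independent voters? The binomial error bound for split-and-conquer variable selection treats them so. But they are generally dependent when the data, or only the design, are held fixed, and we show that the bound can then fail for the LASSO by an arbitrarily large factor. We study the worst failure over all data sets, all local selection rules and all common subset sizes. Our main inequality says that if each subset selects a variable with probability at most $q$, then any $v$ given subsets all select it with probability at most $(q^+)^v$, where $q^+=q+(1-q)\{16+\frac12\log(1+Kq)\}/K$. This is an analogue of the Bregman–Minc permanent bound for subsets of any size. For fixed $q$ it shows that the binomial upper tail bound is correct up to a polynomial in $K$. For unanimous voting the degree $(1-q)/(2q)$ is exact when $1/q$ is an integer. When $K\to\infty$ and the voting threshold is proportional to $K$ and at least $Kq$, the worst-case loss is subexponential in $K$ if and only if $Kq\to\infty$. For unanimous voting with $q=K^{-a}$ and noninteger $a>0$, the worst-case loss per vote converges to $e^{\lfloor a\rfloor}$.

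Keywords: Bregman–Minc inequality, Error control, Majority voting, Random partition, Split-and-conquer

## 1 Introduction

Consider the split-and-conquer procedure of Chen and Xie (2012) for a regression with $n$ observations and $p$ covariates. The observations are divided at random into $K$ subsets. The $k$th subset yields a set $\hat{\mathcal A}_k$ of selected variables, and the combined model is

$$\hat{\mathcal A}^{(c)}=\Big\{j:\ \sum_{k=1}^K \mathbf 1(j\in\hat{\mathcal A}_k)>w\Big\},$$

where $w\in\{0,\dots,K-1\}$ is a threshold. Let $\mathcal B$ be the set of noise variables and let $s^*=\max_k E|\hat{\mathcal A}_k|$. Their Theorem 3 assumes that the selections are exchangeable and no worse than random guessing, and that $w\ge s^*K/p-1$. It concludes that

$$E|\mathcal B\cap\hat{\mathcal A}^{(c)}|\le|\mathcal B|\;P\{\mathrm{Bin}(K,s^*/p)>w\}.\tag{1}$$

The proof first shows that a subset selects a given noise variable with probability at most $s^*/p$. It then uses independence of the $K$ votes.

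Independence holds if the rows of the data are independent and identically distributed, or if they are independent and the split is fixed. It need not hold for a fixed design and a random split, or conditionally on the data. The case $K=2$ shows why. Suppose a covariate is orthogonal to the response in the whole data set. Its inner products with the response on the two halves then have equal size and opposite signs. A spurious association in one half is always repeated in the other.

We ask how much of (1) survives when this dependence is taken into account. The related bounds of Meinshausen and Bühlmann (2010), Shah and Samworth (2013) and Beinrucker et al. (2016) are proved for independent and identically distributed data, so they do not answer the question.

The answer depends on $Kq$, where $q$ bounds the probability that one subset selects the variable. Let $K\to\infty$, with subsets of equal size and a threshold proportional to $K$ and at least $Kq$. For fixed $q$ the worst-case loss relative to the binomial tail is at most polynomial in $K$. It is subexponential exactly when $Kq\to\infty$. For unanimous voting, the loss per vote is then multiplied by $e$ each time $q$ falls past another power of $1/K$.

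Mathematically, the problem is to bound the probability that all blocks of a random partition lie in prescribed families of density $q$. The best bound we know that is uniform in the block size is $q^{K/2}$. It follows from an inequality of Barthe et al. (2011), which extends Carlen et al. (2006); see also Theorem 4 of Caputo and Salez (2024). For fixed $q$ we improve it to $q^K$ times a polynomial in $K$.

Sharper results are known in special cases. For blocks of size one the probability is a normalized permanent. Bregman (1973) proved the sharp bound for zero–one matrices, and Bristiel and Caputo (2024) found the sharp Hölder exponent. For blocks of size two and a common family there is the Kahn–Lovász bound on perfect matchings (Alon and Friedland, 2008). Luria (2017) treats regular hypergraphs with fixed edge size and small codegrees. Kane and Tao (2017) and Ivanisvili (2017) found the sharp Hölder exponent for counting partitions with unrestricted block sizes. In split-and-conquer, the blocks have prescribed and very large sizes, and the families have no known structure.

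We borrow two ideas from the work on permanents. Induction with a function of the form $r+\frac12\log r+\text{constant}$ comes from Huber (2006) and Huber and Law (2008). The use of entropy along a random ordering comes from Radhakrishnan (1997).

Section 2 formulates the problem and Section 3 states the results. Section 4 describes the LASSO counterexample and the rules behind our lower bounds. Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Majority voting under a random split

Let $(I_1,\dots,I_K)$ be a uniformly random partition of $\{1,\dots,n\}$ with prescribed sizes $n_1,\dots,n_K$. We assume that, given the split, the $K$ selections are independent and the law of the $k$th depends only on $I_k$. These are Conditions 1–2 in Appendix A. They cover two situations.

1. **Fixed data.** The data are arbitrary and we condition on them. Each subset may use its own independent randomization, such as cross-validation folds.
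2. **Fixed design.** The observations are independent but need not be identically distributed. Probabilities refer to both the responses and the split.

Fix a variable $j$ and let $V$ be its number of votes. The joint law of the votes is determined by the *vote functions*

$$f_k(I)=P(j\in\hat{\mathcal A}_k\mid I_k=I)\in[0,1].$$

For $S\subseteq\{1,\dots,K\}$, all subsets in $S$ vote for $j$ with probability $E\prod_{k\in S}f_k(I_k)$. Any functions with values in $[0,1]$ arise from some randomized selection rules.

Define the worst-case loss

$$R(K,w,q)=\sup\frac{P(V>w)}{P\{\mathrm{Bin}(K,q)>w\}},\qquad 0<q<1.$$

The supremum is over all common subset sizes $m\ge1$, with $n=Km$, and all vote functions satisfying $Ef_k(I_k)\le q$. Constant functions show that $R\ge1$. For equal subset sizes, (1) becomes valid in the fixed design situation once its right side is multiplied by $R(K,w,s^*/p)$.

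We write $d(t\|q)=t\log(t/q)+(1-t)\log\{(1-t)/(1-q)\}$ and $(K)_v=K(K-1)\cdots(K-v+1)$.

## 3 Theoretical results

### 3.1 A product inequality

Our first result is nonasymptotic and allows unequal subset sizes.

**Theorem 1** *Suppose Condition 1 holds, with $\alpha_k=n_k/n>0$. Let $f_1,\dots,f_K$ take values in $[0,1]$, and put $q_k=Ef_k(I_k)$. Then*

$$E\prod_{k=1}^Kf_k(I_k)\le\prod_{k=1}^K\Big[q_k+\alpha_k(1-q_k)\Big\{16+\frac12\log\Big(1+\frac{q_k}{\alpha_k}\Big)\Big\}\Big].$$

The sizes enter only through the proportions $\alpha_k$. Suppose now that the sizes are equal and $q_k\le q$ for all $k$. Increase $f_k$ to have mean $q$ for $k\in S$, and replace it by $1$ for $k\notin S$. Theorem 1 then gives

$$E\prod_{k\in S}f_k(I_k)\le(q^+)^{|S|},\qquad q^+=q+\frac{1-q}{K}\Big\{16+\frac12\log(1+Kq)\Big\}.\tag{2}$$

In particular, an $m$-uniform hypergraph with $Km$ vertices and edge density $q$ has at most $(q^+)^K$ times as many perfect matchings as the complete one. This holds for every $m$, with no assumption on degrees or codegrees.

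### 3.2 Error control

Inequality (2) controls both kinds of selection error.

**Corollary 1** *Suppose Conditions 1–2 hold with equal subset sizes, and let $\mathcal S$ be a fixed set of variables.*

*(i) If $P(j\in\hat{\mathcal A}_k)\le q$ for all $j\in\mathcal S$ and all $k$, and $q^+\le(w+1)/K$, then*

$$E|\mathcal S\cap\hat{\mathcal A}^{(c)}|\le|\mathcal S|\exp\Big\{-K\,d\Big(\frac{w+1}{K}\,\Big\|\,q^+\Big)\Big\}.$$

*(ii) If $P(j\notin\hat{\mathcal A}_k)\le q$ for all $j\in\mathcal S$ and all $k$, and $q^+\le1-w/K$, then*

$$E|\mathcal S\setminus\hat{\mathcal A}^{(c)}|\le|\mathcal S|\exp\Big\{-K\,d\Big(1-\frac wK\,\Big\|\,q^+\Big)\Big\}.$$

For a fixed design satisfying the assumptions of (1), part (i) can be used with $\mathcal S=\mathcal B$ and $q=s^*/p$. For fixed data, it concerns the variables that a random subset of those data seldom selects. This is a conditional version of the low selection probability variables of Shah and Samworth (2013).

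The next theorem compares the vote directly with the binomial tail.

**Theorem 2** *Let $0<q<1$.*

*(i) If $w+1\ge Kq$, then*

$$R(K,w,q)\le(K+1)\,\{e^{32}(1+Kq)\}^{(1-q)/(2q)}.$$

*The factor $K+1$ can be omitted when $w=K-1$.*

*(ii) Fix $q$ and let $J=\lfloor1/q\rfloor$. As $K\to\infty$ through multiples of $J$,*

$$R(K,K-1,q)\ge\{1+o(1)\}\,J^{-J/2}(2\pi K)^{(J-1)/2}.$$

When $1/q$ is an integer, the two parts give $R(K,K-1,q)\asymp K^{(1-q)/(2q)}$ along these $K$. Hence the coefficient $\frac12$ of the logarithm in Theorem 1 cannot be reduced, whatever constant replaces $16$. The example in part (ii) is Bregman's extremal matrix. For these $q$, no subset size is worse than size one by more than a factor depending only on $q$.

### 3.3 Rarely selected variables

In sparse problems $q=s^*/p$ is small, so we now let it depend on $K$. Put

$$\kappa(\tau)=-\int_0^\tau\log(1-t)\,dt=\tau+(1-\tau)\log(1-\tau).$$

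Thus $\kappa(\tau)>0$ for $\tau>0$, and $\kappa(1)=1$.

**Theorem 3** *Let $K\to\infty$, with $w/K\to\tau\in(0,1]$ and $q=q_K\le(w+1)/K$.*

*(i) We have $\log R(K,w,q)=o(K)$ if and only if $Kq\to\infty$.*

*(ii) Let $\ell\ge0$ be a fixed integer, and suppose that $K^{\ell}q\to0$ and $K^{\ell+1}q\to\infty$. Then*

$$\ell\,\kappa(\tau)-o(1)\le\frac1K\log R(K,w,q)\le\ell\,\tau+o(1).$$

*In particular, for every noninteger $a>0$,*

$$R(K,K-1,K^{-a})^{1/K}\longrightarrow e^{\lfloor a\rfloor}.$$

*Both parts remain true if the supremum defining $R$ is restricted to $f_1=\dots=f_K$ and to subset sizes exceeding any prescribed function of $K$.*

With $q=s^*/p$, the condition in part (i) is $Ks^*/p\to\infty$. If the subsets have equal expected model sizes, this says that the expected number of votes cast is much larger than the number of variables. For simple majority voting, part (ii) places the loss between $e^{0.15\ell K}$ and $e^{(\ell/2+o(1))K}$ for large $K$.

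A Hölder inequality cannot detect the steps in part (ii), because it replaces $q$ by a power of $q$. For subsets of size one, the sharp inequality of Bristiel and Caputo (2024) replaces $q$ by $q^{\log K!/(K\log K)}$. At $q=K^{-a}$ this is a loss of $e^{a+o(1)}$ per vote. Theorem 3 gives the exact value $e^{\lfloor a\rfloor}$, over all subset sizes.

The proof explains the steps. Condition on a unanimous vote and reveal the observations one at a time. A subset gains a factor of at most $e$ whenever its own history makes it likely to receive the next observation and it does receive it. Each such event costs a factor of order $1/K$ in its selection probability. A probability of $K^{-a}$ can pay for only $\lfloor a\rfloor$ of them.

## 4 Examples

### 4.1 Linear regression with the $L_1$ penalty

The dependence matters even for a standard selector.

**Proposition 1** *For every $C>0$ there are a Gaussian linear model with fixed design and a LASSO tuning parameter with the following property. Take two random halves and $w=1$, and compute probabilities over both the errors and the split. Then the assumptions listed before (1) hold, but the left side of (1) exceeds $C$ times the right side.*

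Here is the design. Take integers $N\ge h\ge2$, and let $n=4hN$ and $p=N+1$. The only true covariate is $\boldsymbol x_0=(1,\dots,1)'$, with coefficient $1$. Choose $N$ disjoint groups of $2h$ observations. The noise covariate $\boldsymbol x_j$ equals $2N+1$ on half of group $j$, equals $-(2N+1)$ on the other half, and vanishes elsewhere. Each subset minimizes $\frac12\|\boldsymbol y_k-\boldsymbol X_k\boldsymbol\beta\|_2^2+\|\boldsymbol\beta\|_1$.

The full design is orthogonal. Yet when the error variance is small, the two halves select the same noise variables with high probability.

### 4.2 Rules based on marked observations

The lower bounds in Theorem 3 use one rule for all subsets. Let $\ell\ge1$, and mark a set $T$ of $(\ell+1)K$ observations. Let $H$ be a family of $(\ell+1)$-element subsets of $T$, called edges. Take

$$f_k(I)=c\,\mathbf 1(I\cap T\in H),$$

with $c$ chosen so that $Ef_k(I_k)=q$.

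Let the subset size tend to infinity with $K$ fixed. In the limit the marked observations fall into the $K$ subsets independently and uniformly, and

$$P(I_k\cap T\in H)=q_0:=|H|\,K^{-(\ell+1)}(1-1/K)^{(\ell+1)(K-1)}>|H|\,(eK)^{-(\ell+1)}.$$

If $q<q_0$, then $c\le1$ for all large subset sizes. So the limiting model gives a lower bound on $R$.

Let $M_v$ be the number of sets of $v$ disjoint edges in $H$. To count sets of $v$ voting subsets, assign $v$ disjoint edges to distinct subsets and send every other marked observation elsewhere. This gives

$$E\binom Vv=(q/q_0)^v\,M_v\,(K)_v\,K^{-(\ell+1)v}(1-v/K)^{(\ell+1)(K-v)},$$

and therefore

$$\frac{E\binom Vv}{\binom Kvq^v}=\frac{M_v}{\binom Kv(|H|/K)^v}\cdot\frac{(K)_v}{K^v}\cdot\Big\{\frac{(1-v/K)^{K-v}}{(1-1/K)^{(K-1)v}}\Big\}^{\ell+1}.\tag{3}$$

For example, let $\ell=1$ and $K=Jr$ with $J$ fixed. Let $H$ consist of $J$ disjoint complete bipartite graphs with $r$ vertices on each side. Then $M_K=(r!)^J$. For $q\le e^{-2}/J$, formula (3) and Stirling's formula give $P(V=K)/q^K\asymp K^{(J+1)/2}$. Thus a polynomial loss at fixed $q$ also occurs with large subsets and a common rule.

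## 5 Discussions

For large $K$, random splitting alone supplies most of the independence that majority voting needs, provided $Kq$ is large. This requires no model for the data and no stability of the selector. When $Kq$ stays bounded, the binomial bound can be exponentially too small.

The results have three limitations. First, we have not optimized the constant $16$. Theorem 1 is uninformative for small $K$, where the bound of Barthe et al. (2011) should be used. Second, the rules in Section 4.2 are artificial, and we do not claim that penalized regression attains their losses. Third, for thresholds with $\tau<1$ our upper and lower bounds differ. There we have not determined the constant in Theorem 3(ii) for $\ell\ge1$, nor whether $R$ stays bounded when $q<\tau$ is fixed.

## 6 Appendix

### 6.1 Appendix A

**Condition 1** The split $(I_1,\dots,I_K)$ is uniformly distributed over the ordered partitions of $\{1,\dots,n\}$ with $|I_k|=n_k$.

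**Condition 2** Given the split, $\hat{\mathcal A}_1,\dots,\hat{\mathcal A}_K$ are independent, and the conditional law of $\hat{\mathcal A}_k$ depends on the split only through $I_k$.

### 6.2 Appendix B

**Proof of Theorem 1.** Define

$$g(r)=15+\int_0^r\frac{ds}{2\{\max(s,15)-10\}},\qquad r\ge0.$$

This function is increasing and concave. It equals $15+r/10$ for $r\le15$, and $16.5+\frac12\log\{(r-10)/5\}$ for $r\ge15$. Hence $g(r)\le16+\frac12\log(1+r)$. Put

$$\varphi(x,\alpha)=x+(1-x)\,\alpha\,g(x/\alpha),\qquad\varphi(x,0)=x.$$

We prove by induction on $n$, allowing empty subsets, that

$$\Pi:=E\prod_kf_k(I_k)\le\prod_k\varphi(q_k,\alpha_k).\tag{4}$$

If some $n_k=n$, the split is deterministic and (4) follows from $\varphi(x,\alpha)\ge x$. This covers $n=1$. Empty subsets contribute constant factors and can be removed. So assume that $1\le n_k\le n-1$ for all $k$, and that $\Pi>0$. Whenever $\varphi(q_k,\alpha_k)\ge1$, replace $f_k$ by $1$. Since $\varphi(1,\cdot)=1$, this neither decreases the left side of (4) nor increases the right side.

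Angle brackets denote averages over $i=1,\dots,n$.

*Step 1: separating the subsets.* Let $a_{ik}=E\{f_k(I_k)\mid i\in I_k\}$ and $b_{ik}=E\{f_k(I_k)\mid i\notin I_k\}$. Choose any numbers

$$u^*_{ik}\ge\varphi\Big(a_{ik},\frac{n_k-1}{n-1}\Big),\qquad u_{ik}\ge\varphi\Big(b_{ik},\frac{n_k}{n-1}\Big)>0.$$

Let $p_{ik}=E\{\mathbf 1(i\in I_k)\prod_lf_l(I_l)\}/\Pi$. Then $\sum_kp_{ik}=1$ and $\sum_ip_{ik}=n_k$.

Given $i\in I_k$, the other $n-1$ observations are split uniformly. The induction hypothesis therefore gives $p_{ik}\Pi\le\alpha_ku^*_{ik}\prod_{l\ne k}u_{il}$. When $p_{ik}>0$, this reads

$$\log\Pi\le\sum_l\log u_{il}+\log\frac{\alpha_ku^*_{ik}}{p_{ik}u_{ik}}.$$

Multiply by $p_{ik}/n$ and sum over $i$ and $k$. For each $k$, apply Jensen's inequality with the weights $p_{ik}/n_k$. We obtain

$$\log\Pi\le\sum_k\big\{\langle\log u_{ik}\rangle+\alpha_k\log\langle u^*_{ik}/u_{ik}\rangle\big\}.$$

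We now treat each $k$ separately and drop that index. Write $x=q_k$, $m=n_k$, $\alpha=m/n$ and $\varphi=\varphi(x,\alpha)$. Set

$$z_i=\alpha u_i^*+(1-\alpha)u_i,\qquad s_i=\log u_i-\langle\log u_i\rangle.$$

Since $y^\alpha\le1-\alpha+\alpha y$ for $y\ge0$, it suffices to choose $u_i$ and $u_i^*$ so that

$$\langle z_ie^{-s_i}\rangle\le\varphi.\tag{5}$$

If $f=1$, take $u_i=u_i^*=1$. Otherwise $\varphi<1$, which we assume from now on.

*Step 2: a quadratic majorant.* Let $r=x/\alpha$, $\gamma=g'(r)$ and $A=g(r)-r\gamma$. Then $0<\gamma\le1/10$. Concavity gives $A\ge g(0)=15$, and $\varphi<1$ gives $A\alpha<1$. Define

$$Q_\beta(y)=y+(1-y)(A\beta+\gamma y).$$

By the tangent line inequality for $g$, we have $Q_\beta(y)\ge\varphi(y,\beta)$ for $y,\beta\in[0,1]$. Also $Q_\alpha(x)=\varphi$. With $\beta_1=(m-1)/(n-1)$ and $\beta_0=m/(n-1)$, choose

$$u_i^*=Q_{\beta_1}(a_i),\qquad u_i=Q_{\beta_0}(b_i).$$

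Put $t_i=a_i-b_i$. We have $\alpha a_i+(1-\alpha)b_i=x$ and $\langle a_i\rangle=x$. Therefore

$$a_i=x+(1-\alpha)t_i,\qquad b_i=x-\alpha t_i,\qquad\langle t_i\rangle=0.$$

The $t_i$ span a subinterval of $[-1,1]$ of length at most $1/(1-\alpha)$.

Consider a random pair equal to $(a_i,\beta_1)$ with probability $\alpha$ and to $(b_i,\beta_0)$ otherwise. Its mean is $(x,\alpha)$. Its first coordinate has variance $\alpha(1-\alpha)t_i^2$, and the covariance of the two coordinates is $-\alpha(1-\alpha)t_i/(n-1)$. Taking the expectation of $Q$ gives the identity

$$z_i=\varphi+\alpha(1-\alpha)\Big(\frac{At_i}{n-1}-\gamma t_i^2\Big).\tag{6}$$

*Step 3: bounds on $s_i$.* Put $\rho=\varphi/\alpha$ and $\bar r=\max(r,15)$, so that $\gamma=1/\{2(\bar r-10)\}$. Since $\varphi\ge x+(1-x)A\alpha\ge\max(x,A\alpha)$, we have $\rho\ge\bar r$. Since $\varphi<1$, we have $\alpha<1/\bar r$.

Note that $Q_\beta'(y)=1-A\beta+\gamma(1-2y)$, so $|Q'_\alpha|\le2$ on $[0,1]$. For $y\in[0,1]$ with $|y-x|\le\alpha$, it follows that

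$$Q_{\beta_0}(y)\ge Q_\alpha(y)\ge\alpha(\rho-2).$$

Let $c=A\beta_0$ and $L=|1-c|+\gamma$, so that $|Q'_{\beta_0}|\le L$ on $[0,1]$. Because $1/(n-1)\le\beta_0\le\alpha/(1-\alpha)$, we have $A/(n-1)\le c<15/14$. Moreover,

$$L^2+2cL\le(1+\gamma)^2.\tag{7}$$

Indeed, if $c\le1$ then $L+c=1+\gamma$. If $c>1$ then $L<0.18$, and the left side is below $1$.

Thus $t\mapsto\log Q_{\beta_0}(x-\alpha t)$ has Lipschitz constant at most $\Lambda=L/(\rho-2)$ on the interval spanned by the $t_i$. Writing $\sigma^2=\langle t_i^2\rangle$, we get $\langle s_i\rangle=0$, $\langle s_i^2\rangle\le\Lambda^2\sigma^2$, and

$$|s_i|\le\eta:=\frac{\Lambda}{1-\alpha}\le\frac{1.1\,\bar r}{(\bar r-1)(\bar r-2)}\le\frac{1.1}{\bar r-3}.$$

*Step 4: proof of (5).* Taylor's theorem and the Cauchy–Schwarz inequality give

$$\langle e^{-s_i}\rangle\le1+\tfrac12e^\eta\Lambda^2\sigma^2,\qquad\langle t_ie^{-s_i}\rangle=\langle t_i(e^{-s_i}-1)\rangle\le e^\eta\Lambda\sigma^2,\qquad\langle t_i^2e^{-s_i}\rangle\ge e^{-\eta}\sigma^2.$$

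By (6), inequality (5) holds if

$$e^{2\eta}\big(\tfrac12\rho\Lambda^2+c\Lambda\big)\le(1-\alpha)\gamma.$$

By (7),

$$\tfrac12\rho\Lambda^2+c\Lambda\le\frac{\rho(L^2+2cL)}{2(\rho-2)^2}\le\frac{\bar r(1+\gamma)^2}{2(\bar r-2)^2}.$$

Since $1-\alpha\ge(\bar r-1)/\bar r$, it remains to check that

$$e^{2\eta}(1+\gamma)^2\Big(\frac{\bar r}{\bar r-2}\Big)^2\le\frac{\bar r-1}{\bar r-10}.$$

For $\bar r\ge15$, the logarithm of the left side is at most

$$\frac{2.2}{\bar r-3}+\frac1{\bar r-10}+\frac4{\bar r-2}\le\frac{2.2+1.9+4}{\bar r-5.5}.$$

The logarithm of the right side is $\int_{\bar r-10}^{\bar r-1}dy/y$, which is at least $9/(\bar r-5.5)$ by convexity. This proves (5), and hence (4). ∎

**Proof of Corollary 1.** We use the standard passage from product bounds to Chernoff bounds (Panconesi and Srinivasan, 1997). Suppose that

$$E\prod_{k\in S}f_k(I_k)\le\tilde q^{\,|S|}\quad\text{for every }S\subseteq\{1,\dots,K\}.\tag{8}$$

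Expanding the product gives $E(1+y)^V\le(1+y\tilde q)^K$ for $y\ge0$. Markov's inequality, optimized over $y$, yields

$$P(V\ge v)\le\exp\{-Kd(v/K\,\|\,\tilde q)\}\qquad\text{if }\tilde q\le v/K.\tag{9}$$

Part (i) follows from (2) with $v=w+1$, after summing over $j\in\mathcal S$. For part (ii), apply the same argument to $1-f_k$ with $v=K-w$. ∎

**Proof of Theorem 2.** Let $v=w+1$ and $t=v/K\ge q$. Suppose (8) holds for all admissible vote functions, with some $\tilde q\ge q$. Since

$$e^{-Kd(t\|q)}=(q/t)^v\{(1-q)/(1-t)\}^{K-v},$$

inequality (9) implies $P(V\ge v)\le(\tilde q/q)^ve^{-Kd(t\|q)}$ when $\tilde q\le t$. The same bound holds when $\tilde q>t$, because its right side then exceeds $1$. The standard estimate $P\{\mathrm{Bin}(K,q)=v\}\ge e^{-Kd(t\|q)}/(K+1)$ now gives

$$R(K,w,q)\le(K+1)(\tilde q/q)^{w+1}.\tag{10}$$

Take $\tilde q=q^+$, and note that

$$(q^+/q)^K\le\exp\Big[\frac{1-q}q\Big\{16+\frac12\log(1+Kq)\Big\}\Big].$$

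This proves the bound in part (i). For $w=K-1$, use (2) directly to omit the factor $K+1$.

For part (ii), let $K=Jr$ and $m=1$. Divide both the observations and the subset labels into $J$ classes of size $r$. Let $f_k(\{i\})=Jq$ if $i$ and $k$ are in corresponding classes, and $0$ otherwise. Then $f_k\le1$, $Ef_k(I_k)=q$, and $P(V=K)=(Jq)^K(r!)^J/K!$. Stirling's formula gives the result. ∎

The upper bound in Theorem 3(ii) rests on the following lemma.

**Lemma 1** *Fix an integer $\ell\ge0$. Let $K\to\infty$ and $K^{\ell+1}q\to\infty$. Then (8) holds with $\tilde q=e^{\ell+o(1)}q$, uniformly over common subset sizes and over vote functions with means at most $q$.*

**Proof of Lemma 1.** Let $\mu$ be the uniform law on $m$-element subsets $I$ of $\{1,\dots,n\}$, where $n=Km$. For another law $\nu$ on these subsets, put $M=d\nu/d\mu$ and $D=D(\nu)=E_\nu\log M$.

Let $\pi$ be a uniformly random ordering of the observations, independent of $I$. Put $\xi_t=\mathbf 1\{\pi(t)\in I\}$ and $\mathcal F_t=\sigma(\pi,\xi_1,\dots,\xi_t)$. Define

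$$p_t=P_\nu(\xi_t=1\mid\mathcal F_{t-1}),\qquad\alpha_t=P_\mu(\xi_t=1\mid\mathcal F_{t-1})=\frac{m-\sum_{s<t}\xi_s}{n-t+1}.$$

Let $L_t=p_t/\alpha_t$ if $\xi_t=1$, and $L_t=(1-p_t)/(1-\alpha_t)$ otherwise. Then $M_t:=E_\mu(M\mid\mathcal F_t)$ equals $L_1\cdots L_t$, $\nu$-almost surely.

Let $h(p,\alpha)=p\log(p/\alpha)-p+\alpha\ge0$, with $h(0,0)=0$. Put

$$G_t=h(1-p_t,1-\alpha_t),\qquad D_t=d(p_t\|\alpha_t)=h(p_t,\alpha_t)+G_t,\qquad G(\nu)=E_\nu\sum_tG_t.$$

The chain rule gives $D=E_\nu\sum_tD_t$. Hence $0\le G(\nu)\le D(\nu)$.

*Step 1: reduction to one subset.* Assume $\Pi=E\prod_{k\in S}f_k(I_k)>0$. Let $\bar\nu$ be the law on splits with density $\prod_{k\in S}f_k/\Pi$. Let $\bar D$ be its relative entropy with respect to the uniform split, and let $\nu_k$ be the law of $I_k$ under $\bar\nu$.

Reveal the subset labels of the observations in the order $\pi$. Let $\bar p_{tk}$ and $\alpha_{tk}$ be the conditional probabilities of $\pi(t)\in I_k$, given $\pi$ and all earlier labels, under $\bar\nu$ and under the uniform split. Both sum to one over $k$, so

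$$\bar D=E_{\bar\nu}\sum_t\sum_kh(\bar p_{tk},\alpha_{tk}).$$

The number $\alpha_{tk}$ depends only on the history of $I_k$. Condition on $\pi$ and that history, and use the convexity of $h(\cdot,\alpha)$. This gives $\bar D\ge\sum_k\{D(\nu_k)-G(\nu_k)\}$.

The terms with $k\notin S$ are nonnegative and may be dropped. Since $\log\Pi=\sum_{k\in S}E_{\nu_k}\log f_k-\bar D$, we obtain

$$\log\Pi\le\sum_{k\in S}\{\log q+G(\nu_k)-\Delta_k\},\qquad\Delta_k=E_{\nu_k}\log\Big(\frac q{f_k}\frac{d\nu_k}{d\mu}\Big).$$

Fix $k\in S$ and drop the index. It suffices to prove that $G(\nu)-\Delta\le\ell+o(1)$ uniformly.

We have $E_\nu\{f/(qM)\}\le1$ and $f\le1$. Together with Jensen's inequality and $(\log y)_+\le y$, these give

$$\Delta\ge0,\qquad D\le\Delta+\log(1/q),\qquad E_\nu(\log qM)_+\le\Delta+1.\tag{11}$$

*Step 2: large values of $\alpha_t$ carry little entropy.* Let $T_\delta$ be the first $t$ with $\alpha_t>\delta$, or $\infty$ if there is none. We claim that

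$$E_\nu\sum_{t\ge T_\delta}D_t\le\frac D{K\delta}.\tag{12}$$

Write $T=T_\delta$. Since $\{T\le t\}\in\mathcal F_{t-1}$, the left side equals

$$E_\nu\{\log(M/M_{T-1});\,T<\infty\}=E_\mu\{h(M,1)-h(M_{T-1},1);\,T<\infty\}\le E_\mu\{h(M,1);\,T<\infty\}.$$

Given $I$, the sequence $(\xi_t)$ is uniform among binary sequences with $m$ ones. It is therefore independent of $I$. Now $T$ is a function of this sequence and $M$ is a function of $I$, so the last expectation equals $D\,P_\mu(T<\infty)$. Under $\mu$, the sequence $(\alpha_t)$ is a nonnegative martingale starting at $1/K$. The maximal inequality gives $P_\mu(T<\infty)\le1/(K\delta)$, which proves (12).

*Step 3: a pointwise bound.* Fix $\varepsilon\in(0,1]$. For all sufficiently large $K$,

$$G_t\le\frac{5\varepsilon}{\log K}\,D_t\qquad\text{whenever }\alpha_t\le K^{-1/2}\text{ and }p_t\le\varepsilon.\tag{13}$$

To see this, note that $G_t\le(p_t-\alpha_t)^2/(1-\alpha_t)$. If $p_t\le K^{-1/4}$, use $h(p,\alpha)\ge(p-\alpha)^2/\{2\max(p,\alpha)\}$ to get $G_t\le4K^{-1/4}D_t$. If $p_t>K^{-1/4}$, use $D_t\ge p_t(\frac14\log K-1)$ and $G_t\le\varepsilon p_t/(1-K^{-1/2})$.

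*Step 4: only likely inclusions contribute.* Fix $\varepsilon\in(0,1)$. Let $T$ and $T'$ be the times $T_\delta$ for $\delta=1/(\varepsilon K)$ and $\delta=K^{-1/2}$. For large $K$ we have $T\le T'$. Call $t$ *heavy* if $t<T$ and $p_t>\varepsilon$. This event belongs to $\mathcal F_{t-1}$. Let $N$ be the number of heavy times with $\xi_t=1$, so that $E_\nu N=E_\nu\sum_{t\text{ heavy}}p_t$.

We split $G(\nu)$ into four parts.

- At heavy times $p_t>\alpha_t$ for large $K$, so $G_t\le p_t$. These times contribute at most $E_\nu N$.
- The other times before $T$ contribute at most $5\varepsilon D/\log K$, by (13).
- Times in $[T,T')$ contribute at most $5\varepsilon D/\log K$, by (12) and the case $\varepsilon=1$ of (13).
- Times from $T'$ onward contribute at most $D/\sqrt K$, by (12).

For large $K$, therefore,

$$G(\nu)\le E_\nu N+\frac{11\varepsilon D}{\log K}.\tag{14}$$

*Step 5: counting the likely inclusions.* Put

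$$Y=\sum_{t\text{ heavy},\ \xi_t=0}\log\frac1{1-p_t},\qquad Z=\prod_{t\text{ not heavy}}L_t^{-1}.$$

Since $(1-p)\log\{1/(1-p)\}\le p$, we have $E_\nu Y\le E_\nu N$. Since $E_\nu(L_t^{-1}\mid\mathcal F_{t-1})\le1$, we have $E_\nu Z\le1$, and hence $E_\nu(\log Z)_+\le1$.

At a heavy time, $L_t\ge\varepsilon^2K$ if $\xi_t=1$, and $L_t\ge1-p_t$ otherwise. It follows that

$$N\log(\varepsilon^2K)+\log q\le\log(qM)+Y+\log Z.$$

Let $W$ be the smaller of $\log(\varepsilon^2K)$ and $\log\{q(\varepsilon^2K)^{\ell+1}\}$. By assumption, $W\to\infty$. Because $N$ is an integer, $N>\ell$ implies $N\ge\ell+1$, and then the left side is at least $(N-\ell)W$. Take positive parts and expectations, and use (11):

$$W\,E_\nu(N-\ell)_+\le\Delta+2+E_\nu N.$$

Hence $E_\nu N\le\ell+(\Delta+\ell+2)/(W-1)$.

For large $K$ we also have $\log(1/q)\le(\ell+1)\log K$. Then (11) and (14) give

$$G(\nu)\le\ell+11\varepsilon(\ell+1)+\frac{\ell+2}{W-1}+\Big(\frac1{W-1}+\frac{11\varepsilon}{\log K}\Big)\Delta.$$

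Since $\Delta\ge0$, we conclude that $G(\nu)-\Delta\le\ell+12\varepsilon(\ell+1)$ for all large $K$. None of the requirements on $K$ involves $m$, $f$ or $\nu$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.** *Upper bounds.* If $Kq\to\infty$, then $q^+/q\to1$. So (2), (10) and $R\ge1$ give $\log R=o(K)$. The upper bound in part (ii) follows from Lemma 1 and (10).

*A general lower bound.* For $\ell=0$, the lower bound in part (ii) is just $R\ge1$. Otherwise put $v=w+1$ and use the limiting model of Section 4.2, with one of two choices of $H$.

(a) $H$ consists of $K$ disjoint edges of size $\ell+1$. In this case set $r=1$.

(b) $\ell=1$, and $H$ is a disjoint union of complete bipartite graphs with $K$ vertices in total on each side. Every component has $r$ vertices per side, where $r$ is fixed, except that one component may have between $r$ and $2r-1$.

Condition on $v<K$ given subsets voting and on the edges that they contain. The remaining marked observations fall independently and uniformly into the other $K-v$ subsets. They span at most $2r(K-v)$ edges. Each of these lies within a single subset with probability $(K-v)^{-\ell}\le(K-v)^{-1}$. So the conditional mean of $V-v$ is at most $2r$, and $V\le v+4r$ with conditional probability at least $1/2$. This conclusion is trivial if $v=K$.

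Summing over the conditioning events gives

$$\frac12E\binom Vv\le E\Big\{\binom Vv;\ V\le v+4r\Big\}\le K^{4r}P(V\ge v).$$

Also $P\{\mathrm{Bin}(K,q)\ge v\}\le\binom Kvq^v$. The second and third factors on the right of (3) have logarithms $-K\kappa(\tau)+o(K)$ and $(\ell+1)K\kappa(\tau)+o(K)$. Provided $q<q_0$, we conclude that

$$\log R\ge\log\frac{M_v}{\binom Kv(|H|/K)^v}+\ell K\kappa(\tau)-o(K).\tag{15}$$

*Lower bound in part (ii).* Use choice (a). Then $q_0>e^{-\ell-1}K^{-\ell}>q$ for large $K$. Since $M_v=\binom Kv$ and $|H|=K$, the first term in (15) vanishes. This is the required bound.

*Necessity in part (i).* Suppose $Kq$ does not tend to infinity, and pass to a subsequence on which it is bounded. Use choice (b) with a fixed integer $r\ge e^2\sup Kq$. Then $rK\le|H|\le rK+O(1)$, so $q<q_0$.

Let $\psi(i)=\log\{(r)_i/r^i\}$. Choose $v$ of the $K$ left vertices uniformly. If $i$ of them lie in a component with $r$ vertices per side, they can be matched in $(r)_i$ ways. The law of $i$ converges to $\mathrm{Bin}(r,\tau)$. The exceptional component contributes $O(1)$ to the logarithm. By Jensen's inequality, the first term in (15) is therefore at least

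$$\frac Kr\,E\psi\{\mathrm{Bin}(r,\tau)\}-o(K).$$

Let $X_t\sim\mathrm{Bin}(r-1,t)$. Differentiating the binomial expectation in its parameter gives

$$\frac1rE\psi\{\mathrm{Bin}(r,\tau)\}=\int_0^\tau E\log\frac{r-X_t}r\,dt.$$

Direct summation shows that $E\{r/(r-X_t)\}=(1-t^r)/(1-t)$. By Jensen's inequality, the integral is at least

$$\int_0^\tau\log\frac{1-t}{1-t^r}\,dt\ge-\kappa(\tau)+\frac{\tau^{r+1}}{r+1}.$$

Now (15) with $\ell=1$ gives $\log R\ge K\tau^{r+1}/(r+1)-o(K)$ along the subsequence. So $\log R$ is not $o(K)$.

All these lower bounds use a common vote function and subset sizes tending to infinity. This proves the last assertion of the theorem. ∎

**Proof of Proposition 1.** Write $b=2N+1$, and first take the errors to be zero. Fix one half of the split. It has $m=2hN$ observations. Let $bS_j$ be the sum of the entries of $\boldsymbol x_j$ over this half. Then $|S_j|\le h$. Equality holds exactly when the half meets group $j$ in precisely its positive part or precisely its negative part. Let $J\le N$ be the number of groups with $|S_j|=h$, and put

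$$u=\frac1h\Big(1+\frac1{2N-J}\Big)\in\Big(\frac1h,\frac1{h-1}\Big).$$

Define $\hat\beta_0=1-u/b>0$. For $j\ge1$, let $\hat\beta_j=\operatorname{sign}(S_j)(uh-1)/(b^2h)$ if $|S_j|=h$, and $\hat\beta_j=0$ otherwise. On this half, the residual $\boldsymbol e$ satisfies

$$\boldsymbol x_0'\boldsymbol e=\frac{um-J(uh-1)}b=1,\qquad\boldsymbol x_j'\boldsymbol e=\begin{cases}\operatorname{sign}(S_j),&|S_j|=h,\\ uS_j\in(-1,1),&|S_j|<h.\end{cases}$$

These are the LASSO optimality conditions, with strict inequality off the support. So variable $j\ge1$ is selected exactly when $|S_j|=h$. In the other half $S_j$ is replaced by $-S_j$, so both halves select the same variables.

The columns that do not vanish on a half are linearly independent there. Indeed, the noise columns have disjoint supports, and those of constant sign cover at most $hN<m$ rows. The LASSO solution is therefore unique and continuous in the response. There are finitely many splits, and the inequalities above are strict. Hence the joint law of the selections converges to the noiseless law as the error variance tends to zero.

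Let $q=P(|S_j|=h)<1$. The noise variables are exchangeable by symmetry. For small error variance, the true variable is selected with higher probability than any noise variable, so the selector is no worse than random guessing. The requirement $w\ge s^*K/p-1$ holds because $K=2$ and $w=1$.

As the error variance tends to zero, the left side of (1) tends to $Nq$, and the right side tends to $N\{(1+Nq)/(N+1)\}^2$. As $N\to\infty$, we have $q\to2\cdot4^{-h}$, so the ratio of these limits tends to $4^h/2$. Choose $h$ large, then $N$ large, and then the error variance small. ∎
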